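# Compressed Sensing with a Second Look

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown vector lies in the unit $\ell^p$ ball of $\mathbf R^m$, $0<p\le 1$, and is to be estimated in $\ell^2$ from $n$ linear measurements, with a worst-case guarantee. Donoho proved that choosing the measurements adaptively lowers the minimax error by a factor of at most $2^{1/p}$. This is usually read as saying that deterministic adaptation is useless. We ask whether the factor is really there, and find that it is.

When $m/n$ is bounded, the gain equals $2^{1/p}$ up to a constant independent of $p$. For small $p$, no nonadaptive method can match the best adaptive one without nearly twice as many measurements. When $n/m\to1$ and $m-n\to\infty$, we find the exact asymptotics of the adaptive error. The gain is then asymptotically at least $2^{1/p-1}$, and at least $2/\sqrt3$ for the convex ball $p=1$. When $m$ grows like a higher power of $n$, replacing a *bounded* number of rows of a random matrix by adaptive measurements divides its optimal error by essentially $2^{1/p-1}$ or more.

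All three results come from one theorem about arbitrary star-shaped sets. It gives conditions under which every fiber of a Gaussian matrix is thin outside a bounded number of directions. The proof combines Ramsey's theorem, Gaussian isoperimetry and the majorizing measure theorem.

**Key Words and Phrases.** Adaptive Sampling. Optimal Recovery. Information-Based Complexity. Gel'fand $n$-widths. List Decoding. Generic Chaining.

# 1 Introduction

A compressed sensing device commits to all of its measurements before it sees the object. The standard justification, given by Donoho [3], is that a device allowed to react to its own readings could lower the worst-case error only by a constant factor. On the $\ell^p$ ball that constant is $2^{1/p}$. It grows exponentially as objects become more compressible, and for small $p$ it is worth a doubling of the number of measurements. *Is this factor an artifact of the proof, or can an adaptive device collect it? If it can, how much adaptation is needed?*

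We show that the factor is real, and that two rounds suffice to collect it. The first round is an ordinary random matrix. The second consists of $K$ measurements, where $K$ does not grow with the size of the problem.

## 1.1 Optimal Recovery Background

Let $b_p=\{x\in\mathbf R^m:\sum_i|x_i|^p\le1\}$. The classes $X_{p,m}(R)$ of [3] are rotated and dilated copies of $b_p$, so it is enough to treat this set.

An $n\times m$ matrix $\Phi$ cuts a set $X$ into *fibers* $\{x\in X:\Phi x=y\}$. For $X=b_p$, the best error achievable with $\Phi$ and the width of $\Phi$ are

$$E(\Phi)=\inf_{A_n}\sup_{x\in b_p}\|x-A_n(\Phi x)\|_2,\qquad w(\Phi)=\max\{\|x\|_2:x\in b_p,\ \Phi x=0\}.$$

Here $A_n$ is an arbitrary map. Thus $E(\Phi)$ is the largest circumradius of any fiber, and $w(\Phi)$ is that of the central fiber. Minimizing over $\Phi$ gives the nonadaptive minimax error $E_n$ and the Gel'fand width $d^n$.

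Let $E_n^{Adapt}$ be the minimax error when each of the $n$ functionals may depend on the earlier readings. All methods in this paper are deterministic; random matrices serve only to construct them. One has [3], [7, Chapter 10]

$$d^n\le E_n^{Adapt}\le E_n\le 2^{1/p}d^n. \tag{1.1}$$

The first inequality holds because every reading might be zero. Foucart, Pajor, Rauhut and Ullrich [6] completed the proof that, for $n<m$,

$$d^n\asymp \min\{1,\log(em/n)/n\}^{1/p-1/2}, \tag{1.2}$$

with constants depending on $p$. Those constants are too imprecise to locate $E_n^{Adapt}$ or $E_n$ within (1.1).

## 1.2 Results

Our first theorem shows that the exponential dependence on $1/p$ is correct at every fixed undersampling ratio.

**Theorem 1** *There is an absolute constant $C$ such that, for $A>1$, $0<p\le1$, $n\ge n_0(p,A)$ and $n<m\le An$,*

$$\frac{2^{1/p}}{CA^{10}}\le\frac{E_n}{E_n^{Adapt}}\le2^{1/p-1/2}.$$

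*Moreover, if $0<\epsilon<1$, $p\le p_0(A,\epsilon)$, $2n\le m\le An$ and $n$ is large, then*

$$E_n^{Adapt}<E_{\lfloor(2-\epsilon)n\rfloor}.$$

For mild undersampling we can identify the adaptive error exactly, for every $p$. Put $\mu_p=(\mathbf E|Z|^p)^{1/p}$, with $Z$ standard normal.

**Theorem 2** *Fix $0<p\le1$, and let $n/m\to1$ and $m-n\to\infty$. Then*

$$E_n^{Adapt}\sim d^n\sim m^{1/2-1/p}/\mu_p,\qquad \liminf\frac{E_n}{E_n^{Adapt}}\ge2^{1/p-1}.$$

*For $p=1$ the lower limit is at least $2/\sqrt3$.*

So adaptation helps for every $p\in(0,1]$. The smallest constant that can replace $2^{1/p}$ in [3, Theorem 2] lies between $2^{1/p-1}$ and $2^{1/p-1/2}$.

Theorem 2 also corrects [3, Theorem 3], which asserts $E_n\le2^{1/p-1}d^n$, and hence $E_n=d^n$ for $p=1$. The argument there takes the radius of a fiber to be half its diameter, which fails for triangles. No rate in [3] is affected.

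The third theorem covers the regime $m\sim An^\gamma$, $\gamma>1$, and the random matrices studied in [3].

**Theorem 3** *For $0<p\le1$ and $\epsilon>0$ there is $K=K(p,\epsilon)$ with the following property. Let $m/n\to\infty$ and $\log m=o(n)$, and let the columns of $\Phi$ be independent and uniform on $\mathbf S^{n-1}$. With probability tending to one:*

*(a) $E(\Phi)\ge(1-\epsilon)\,2^{1/p-1}\,w(\Phi)$.*

*(b) The first $n-K$ rows of $\Phi$, followed by one round of $K$ adaptively chosen measurements, recover every $x\in b_p$ with error at most $(1+\epsilon)\,w(\Phi)$.*

For example, at $p=1/4$ a bounded number of adaptive measurements divides the worst-case error by essentially 8 or more, however large $n$ is.

Theorems 1 and 2 compare adaptation with *all* nonadaptive methods. Theorem 3 compares it with the best use of a random matrix. We return to this difference in Section 6.

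## 1.3 Geometry of the Fibers

A null vector can be split into two parts with disjoint supports. Up to sign the parts produce the same data, and each uses half of the sum $\sum|x_i|^p$. Consequently some fibers are about $2^{1/p-1}$ times longer than the central one, whatever the matrix.

A long fiber can nevertheless be thin. If it lies within distance $\rho$ of an affine subspace of dimension $K$, then $K$ further measurements give the projection of $x$ on that subspace, and this estimates $x$ to within $\rho$. The subspace depends on the fiber, so these measurements must be adaptive.

The main work is to prove that *all* fibers are thin at once. Theorem 4 below reduces this, for a general class of objects, to an estimate about a single point chosen before the matrix is drawn.

## 1.4 Earlier Work

For symmetric convex classes, deterministic adaptation gains at most a factor 2 [8]. Kon and Novak [13] constructed an example with a slight gain; see [14] for a recent account. We know of no earlier proof of a gain for $b_p$.

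Large gains are known for *randomized* adaptive methods [12, 15], which may fail on any given object with small probability. Limits to adaptation under measurement noise are given in [1]. Neither setting concerns $E_n^{Adapt}$.

Two familiar ideas suggested our approach. A given $s$-sparse vector is identified by $s+1$ generic measurements, while identifying all of them takes $2s$; see [2]. In coding theory, one can decode beyond half the minimum distance to a short list [5], and then select from the list using a little extra information [11]. Here a subspace of bounded dimension plays the part of the list.

## 1.5 Contents

Section 2 proves lower bounds for nonadaptive information. Section 3 introduces two conditions, AD1 and AD2, and shows that they make all fibers thin. Section 4 verifies them when $m/n$ is bounded, proving Theorems 1 and 2. Section 5 proves Theorem 3. Section 6 describes what remains open.

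Unsubscripted norms are Euclidean, or operator norms for matrices.

# 2 Nonadaptive Information

## 2.1 Splitting a Null Vector

The splitting device below is familiar from work on the nullspace property [10].

**Lemma 2.1** *For every $\Phi$, with $w=w(\Phi)$,*

$$\frac{2^{1/p-1}w}{(1+w^p)^{1/p}}\le E(\Phi)\le2^{1/p-1/2}w.$$

*The same inequalities hold with $E_n$ and $d^n$ in place of $E(\Phi)$ and $w$.*

**Proof.** Take $v\in b_p$ with $\Phi v=0$ and $\|v\|=w$. The numbers $|v_i|^p$ are each at most $w^p$, and their sum is at most 1. Assign them one at a time to the lighter of two piles. This gives a set $S$ such that $\|v_S\|_p^p$ and $\|v_{S^c}\|_p^p$ are both at most $(1+w^p)/2$.

Put $\lambda=(2/(1+w^p))^{1/p}$. The points $\lambda v_S$ and $-\lambda v_{S^c}$ lie in one fiber of $b_p$, at distance $\lambda w$. This gives the lower bound.

By the $p$-triangle inequality, every fiber has diameter at most $2^{1/p}w$. By Jung's theorem, a Euclidean set of diameter $D$ lies in a ball of radius $D/\sqrt2$. This gives the upper bound. Both bounds increase with $w$, so we may minimize over $\Phi$. QED

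With (1.1), this proves the upper bound in Theorem 1.

If $n<m$, every $\Phi$ has a nonzero null vector supported on $n+1$ coordinates. Hence $d^n\ge(n+1)^{1/2-1/p}$, as noted in [6, Remark 2.6]. Lemma 2.1 then gives

$$E_n\ge2^{1/p-2}\,n^{1/2-1/p},\qquad n_0(p)\le n<m. \tag{2.1}$$

## 2.2 Averaging over the Nullspace

**Lemma 2.2** *If $m-n\to\infty$, then $d^n\ge(1-o(1))\,m^{1/2-1/p}/\mu_p$. If also $p=1$, then*

$$E_n\ge(1-o(1))\sqrt{2\pi/(3m)}.$$

**Proof.** Let $g$ be a standard Gaussian vector in a subspace of $\ker\Phi$ of dimension $q=m-n$. Its coordinates have variances $\sigma_i^2$ summing to $q$. Hence

$$\mathbf E\|g\|_p^p=\mu_p^p\sum_i\sigma_i^p\le\mu_p^p\,m^{1-p/2}q^{p/2}.$$

Also $\mathbf E\|g\|^p\sim q^{p/2}$ and $\|g\|^p\le w(\Phi)^p\|g\|_p^p$. The first claim follows.

Now let $p=1$. Take independent copies $g_1,g_2,g_3$ of $g$, let $h$ be their coordinatewise median, and put $x_j=g_j-h$. All three $x_j$ have image $-\Phi h$. Checking one coordinate at a time,

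$$\|x_1\|_1=\tfrac12\big(\|g_1-g_2\|_1+\|g_1-g_3\|_1-\|g_2-g_3\|_1\big).$$

This has mean $\pi^{-1/2}\sum\sigma_i\le\sqrt{mq/\pi}$. It is an $O(\sqrt m)$-Lipschitz function of Gaussian vectors, so its variance is $O(m)$. With probability tending to one, therefore,

$$\max_j\|x_j\|_1\le(1+o(1))\sqrt{mq/\pi},\qquad \min_{i\ne j}\|x_i-x_j\|^2\ge(2-o(1))q.$$

A ball containing the three points has squared radius at least $\frac19\sum_{i<j}\|x_i-x_j\|^2\ge(2/3-o(1))q$. Rescale the points into $b_1$. All estimates are uniform in $\Phi$. QED

# 3 Adaptive Information

## 3.1 Gaussian Background

From now on $G$ is an $n\times m$ matrix with independent $N(0,1)$ entries. For $T\subset\mathbf R^m$ put $\ell(T)=\mathbf E\sup_{v\in T}\langle g,v\rangle$, with $g$ standard Gaussian in $\mathbf R^m$. We use three classical results.

* *Isoperimetry* (Borell, Sudakov–Tsirelson; see [16]). If a closed set $\mathcal G$ of matrices has $P(G\in\mathcal G)\ge1/2$, then the Hilbert–Schmidt distance obeys
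$$P\{\mathrm{dist}_{HS}(G,\mathcal G)>u\}\le e^{-u^2/2}. \tag{3.1}$$
Consequently an $L$-Lipschitz function of $G$ deviates from its median by more than $Lu$, in a given direction, with probability at most $e^{-u^2/2}$. Its mean and median differ by at most $L$.

* *Gordon's inequalities* [9]. Each of the following holds with probability at least $1-e^{-u^2/2}$, the first for $T$ in the unit sphere and the second for $T$ in the unit ball:
$$\inf_{v\in T}\|Gv\|\ge\sqrt{n-1}-\ell(T)-u,\qquad \sup_{v\in T}\|Gv\|\le\sqrt n+\ell(T)+u. \tag{3.2}$$

* *Majorizing measures* (Talagrand [19]). There is an absolute constant $C_*$ such that every compact $Z\subset\mathbf R^m$ has subsets $Z_j$ with $|Z_j|\le2^{2^j}$ and
$$\sum_{j\ge0}2^{j/2}\,\mathrm{dist}(z,Z_j)\le C_*\,\ell(Z),\qquad z\in Z. \tag{3.3}$$

## 3.2 Conditions AD1–AD2

Let $X\subset\mathbf R^m$ be compact and star-shaped about 0. Fix radii $0<r\le R$. For $c\in\mathbf R^m$ write

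$$X_c=\{x\in X:\ r\le\|x-c\|\le R\}.$$

We impose two conditions, the second with a parameter $\kappa>0$.

**AD1** We have $\ell((X-X)\cap Rb_2)\le R\sqrt n/2$, and $X$ is covered by at most $e^n$ balls of radius $R$ centered in $X$.

**AD2** For each fixed $c\in\mathbf R^m$,
$$P\{\|G(x-c)\|\ge\kappa R\sqrt n\ \text{ for all }x\in X_c\}\ge1/2.$$

AD1 is a standard hypothesis giving nonadaptive recovery to the coarse accuracy $R$. AD2 concerns the finer accuracy $r$, but only about a center that does not depend on $G$. The exceptional event may change with $c$.

**Theorem 4** *Given $B\ge1$ and $\kappa,\epsilon\in(0,1)$, there are $K$ and $n_0$ with the following property. Suppose $n\ge n_0$, $R\le Br$, and AD1–AD2 hold. Let $G'$ consist of the first $n-K$ rows of $G$. With probability at least $1-4e^{-n/32}$, every fiber $\{x\in X:G'x=y\}$ lies within distance $(1+\epsilon)r$ of an affine subspace of dimension at most $K$.*

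*On this event, $G'$ followed by one round of $K$ adaptive measurements recovers every $x\in X$ with error at most $(1+\epsilon)r$.*

The conditions are unchanged if $X$, $r$ and $R$ are dilated together.

## 3.3 Thick Sets Contain Simplices

**Lemma 3.1** *For each $\tau\in(0,1)$ there is $K(\tau)$ with the following property. Suppose $F\subset\mathbf R^m$ has diameter at most 1 and does not lie within distance $\rho$ of any affine subspace of dimension at most $K(\tau)$. Then there are $x_1,\dots,x_N\in F$, with mean $\bar x$, such that*

$$\rho^2-\tau\le\|x_i-\bar x\|^2\le\tfrac12+\tau,\qquad i=1,\dots,N, \tag{3.4}$$

*and, for every matrix $\Delta$ with $m$ columns,*

$$\frac1N\sum_i\|\Delta(x_i-\bar x)\|^2\le\tau\|\Delta\|_{HS}^2. \tag{3.5}$$

**Proof.** Fix $N\ge4/\tau$. By Ramsey's theorem there is $K$ such that any $N$-coloring of the pairs from $K+1$ points has a monochromatic set of size $N$.

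Choose $K+1$ points of $F$ in succession, each at distance more than $\rho$ from the affine hull of its predecessors. In particular $\rho<1$. Divide $[0,1]$ into $N$ equal intervals, and color each pair by the interval containing its squared distance. We obtain points $x_1,\dots,x_N$, listed in order of selection, and $d\in[0,1]$, with

$$\|x_i-x_j\|^2=d+\xi_{ij},\qquad 0\le\xi_{ij}\le1/N,\quad i\ne j.$$

Let $\Xi=(\xi_{ij})$, with zero diagonal, and let $\Pi=I-\mathbf 1\mathbf 1^T/N$. The Gram matrix of the vectors $x_i-\bar x$ is

$$\Gamma=\tfrac d2\,\Pi-\tfrac12\,\Pi\Xi\Pi.$$

Since $\|\Xi\|\le1$, we have $\|\Gamma\|\le1$. The matrix $\sum_i(x_i-\bar x)(x_i-\bar x)^T$ has the same nonzero eigenvalues as $\Gamma$, which proves (3.5).

The diagonal entries of $\Pi\Xi\Pi$ lie in $[-2/N,1/N]$. So those of $\Gamma$ are at most $1/2+1/N$, and they differ from one another by at most $2/N$. The point $x_N$ is at distance more than $\rho$ from the mean of the others. Hence $\Gamma_{NN}\ge(1-1/N)^2\rho^2\ge\rho^2-2/N$, and (3.4) follows. QED

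## 3.4 Proof of Theorem 4

The idea is as follows. The matrix $G'$ need not be good for the center of a given fiber, but it is close to a matrix that is. By (3.5), a perturbation of limited Hilbert–Schmidt norm can move all the vertices of a large simplex appreciably only by moving its center. To control the center we discretize it, at a resolution selected by (3.3).

Rescale so that $R=1$ and $1/B\le r\le1$. The number $K$ is fixed in Step 4, in terms of $B,\kappa,\epsilon$ alone, and $n$ is large relative to all of these. Put

$$T=(X-X)\cap b_2,\qquad Z=2\,\mathrm{conv}\,T.$$

Then $T$ is symmetric and $\ell(Z)\le\sqrt n$.

*Step 1: coarse control.* Apply (3.2) to $G'$ with $u=\sqrt n/4$. Except with probability $2e^{-n/32}$, no unit vector of $T$ lies in $\ker G'$, and $\|G'v\|\le2\sqrt n$ on $T$. Since $X-X$ is star-shaped, every fiber then has diameter at most 1. Also

$$\|G'v\|\le8\sqrt n,\qquad v\in Z-Z. \tag{3.6}$$

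*Step 2: good matrices.* For $c\in\mathbf R^m$ and $y\in\mathbf R^{n-K}$, define the closed set

$$\mathcal G(c,y)=\{M:\ \|M(x-c)-y\|\ge\kappa\sqrt n/3\ \text{ for all }x\in X_c\}.$$

We claim that $P\{G'\in\mathcal G(c,y)\}\ge1/2$. We may assume $X_c$ is nonempty.

Let $F_q=\min_{x\in X_c}\|G_q(x-c)\|$, where $G_q$ consists of the first $q$ rows of $G$. This is a 1-Lipschitz function of $G_q$, and AD2 gives $\mathbf EF_n\ge\kappa\sqrt n/2$. Conditioning on $G_q$ and evaluating at its minimizer gives $\mathbf EF_n\le\mathbf EF_q+\sqrt{n-q}$. So for large $n$ the median of $F_{n-K-1}$ is at least $\kappa\sqrt n/3$.

Now project onto a hyperplane orthogonal to $y$. This removes $y$, does not increase norms, and turns $G'$ into a Gaussian matrix with $n-K-1$ rows. The claim follows.

*Step 3: a union bound.* Let $\mathcal A\subset X$ be the set of centers in AD1, and let $Z_j$ be as in (3.3). Let $\mathcal Y$ be a $(\kappa\sqrt n/12)$-net of the ball of radius $8\sqrt n$ in $\mathbf R^{n-K}$, with $|\mathcal Y|\le(200/\kappa)^n$.

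Put $j_0=\lceil\log_2n\rceil$ and $C_1=2+\log(200/\kappa)$. For $j\ge j_0$, the set $\mathcal A\times Z_j\times\mathcal Y$ has at most $\exp(C_12^j)$ elements. Put $C_2=(2C_1+2)^{1/2}$ and apply (3.1). Except with probability $\sum_{j\ge j_0}e^{-2^j}\le2e^{-n}$, for every $j\ge j_0$ and every $(a,z,y)\in\mathcal A\times Z_j\times\mathcal Y$ we can write

$$G'=M+\Delta,\qquad M\in\mathcal G(a+z,y),\qquad\|\Delta\|_{HS}\le C_22^{j/2}. \tag{3.7}$$

*Step 4: choice of constants.* Choose an integer $J$, and then $\tau>0$, so that

$$\frac{C_*}{J}\le\min\Big\{\frac{\epsilon}{10B},\frac{\kappa}{12C_2}\Big\},\qquad \tau\le\min\Big\{\frac{\epsilon}{10B^2},\frac{\kappa^2}{144\,C_2^2\,2^J}\Big\}.$$

Set $K=K(\tau)$.

*Step 5: no fiber is thick.* Work on the events of Steps 1 and 3. Suppose some fiber violates the conclusion. Apply Lemma 3.1 to it with $\rho=(1+\epsilon)r$. By (3.4),

$$(1+\epsilon/2)r\le\|x_i-\bar x\|\le0.8.$$

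Pick $a\in\mathcal A$ with $\|x_1-a\|\le1$. Then $\bar x-a=(\bar x-x_1)+(x_1-a)\in Z$. By (3.3) there are $j\in[j_0,j_0+J)$ and $z\in Z_j$ such that $c=a+z$ obeys

$$2^{j/2}\|\bar x-c\|\le C_*\sqrt n/J. \tag{3.8}$$

In particular $\|\bar x-c\|\le\epsilon r/10$, so every $x_i$ belongs to $X_c$.

The $x_i$ share a fiber, so $G'(x_i-c)=G'(\bar x-c)$ for all $i$. By (3.6), this common vector is within $\kappa\sqrt n/12$ of some $y\in\mathcal Y$. Take the decomposition (3.7) for $(a,z,y)$. The definition of $\mathcal G(c,y)$ gives

$$\|\Delta(x_i-c)\|\ge\kappa\sqrt n/4\qquad\text{for every }i. \tag{3.9}$$

On the other hand, (3.7) and (3.8) give

$$\|\Delta(\bar x-c)\|\le C_2C_*\sqrt n/J\le\kappa\sqrt n/12.$$

Since $2^j\le2^Jn$, (3.5) supplies an index $i$ with

$$\|\Delta(x_i-\bar x)\|\le(\tau C_2^22^Jn)^{1/2}\le\kappa\sqrt n/12.$$

These two bounds contradict (3.9). QED

# 4 Proportional Undersampling

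## 4.1 Condition AD1

Put $k=n/\log(em/n)$.

**Lemma 4.1** *There is $B_p$ with the following property. If $n<m$, $\log m=o(n)$ and $n$ is large, then $X=k^{1/p}b_p$ satisfies AD1 for every $R\ge B_p\sqrt k$.*

**Proof.** The entropy estimate for $\ell^p$ balls [18], [4, Section 3.2] says that, for $\log_2(2m)\le n\le m$, the set $b_p$ is covered by $2^n$ Euclidean balls of radius $C_pk^{1/2-1/p}$. Doubling the radius puts the centers in the set. This gives the covering condition.

For the width, fix $\theta\in(0,1)$ and put $s=\lceil\theta k\rceil$ and $\lambda=(2/\theta)^{1/p}$. A vector $v\in X-X$ has $\|v\|_p^p\le2k$. Remove its $s$ largest entries. The remainder has $\ell^\infty$ norm at most $\lambda$ and $\ell^1$ norm at most $2k\lambda^{1-p}\le\lambda s$. So if $\|v\|\le R$,

$$\langle g,v\rangle\le(R+\lambda\sqrt s)\max_{|S|=s}\|g_S\|.$$

The maximum has expectation at most $C\sqrt{s\log(em/s)}$, and for large $n$

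$$s\log(em/s)\le2\theta(2+\log(1/\theta))\,n.$$

For a small absolute constant $\theta$, the expectation is therefore at most $\sqrt n/4$. The width condition then holds for all $R\ge\lambda\sqrt s$. QED

## 4.2 Proof of Theorem 1

Put $\Lambda=(56e^{16}A^{5/2})^4$. We will show that

$$E_n^{Adapt}\le2\Lambda\,n^{1/2-1/p}\qquad\text{if }p\log\Lambda\le1\text{ and }n\text{ is large}. \tag{4.1}$$

With (2.1), this gives $E_n/E_n^{Adapt}\ge2^{1/p}/(8\Lambda)$. If $p\log\Lambda>1$, that bound is below 1 and holds trivially. For the last assertion of the theorem, (2.1) gives

$$E_{\lfloor(2-\epsilon)n\rfloor}\ge\tfrac14\big(2/(2-\epsilon)\big)^{1/p}n^{1/2-1/p},$$

which exceeds the bound (4.1) when $p$ is small.

To prove (4.1), take $X=n^{1/p}b_p$ and $r=\Lambda\sqrt n$. By Lemma 4.1 and dilation, AD1 holds with $R=C(p,A)\sqrt n\ge r$. By Theorem 4 it remains to check AD2.

Fix $c$. The set $X_c$ is covered by a bounded number of shells $t\sqrt n\le\|x-c\|\le2t\sqrt n$ with $t\ge\Lambda$. Consider one shell, and divide $x$ and $c$ by $t$. With $\theta=\Lambda^{-p}$, we now have

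$$\|x\|_p^p\le\theta n,\qquad\sqrt n\le\|x-c\|\le2\sqrt n. \tag{4.2}$$

Put $\delta=e^{-1/(2p)}\le1/4$. Round each $x_i$ toward zero to a multiple of $\delta$, obtaining $z$. Since $\delta^{-p}<2$,

$$\|x-z\|^2\le\sum_i\min(\delta,|x_i|)^2\le\delta^{2-p}n\le2\delta^2n.$$

Also $z$ has at most $2n$ nonzero entries, $\|z\|_p^p\le\theta n$, and $\sqrt n/2\le\|z-c\|\le3\sqrt n$.

We count the vectors $z$ that can arise. Give each point of $\delta\mathbf Z^m$ the weight

$$\prod_iA^{-1\{z_i\ne0\}}\exp\Big(-\frac{|z_i|^p}{2p}-(z_i-c_i)^2\Big).$$

Each of our vectors has weight at least $A^{-2n}\delta^{\theta n}e^{-9n}$. From $|u|^p\ge1+p\log|u|$ we get $\exp(-|u|^p/(2p))\le\delta|u|^{-1/2}$. Splitting at $|u|=1$,

$$\sum_{u\in\delta\mathbf Z\setminus\{0\}}\delta|u|^{-1/2}e^{-(u-c_i)^2}\le4+(\sqrt\pi+\delta)\le7.$$

So the whole lattice has weight at most $(1+7/A)^m\le e^{7n}$. There are thus at most $(e^{16}A^2\delta^{-\theta})^n$ vectors $z$.

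Except with probability $e^{-n/2}$, we have $\|G\|\le3\sqrt{An}$. In that case, $\|G(x-c)\|\le\delta n$ implies $\|G(z-c)\|\le7\sqrt A\,\delta n$. A standard Gaussian vector in $\mathbf R^n$ has norm at most $u\sqrt n$ with probability at most $(2u)^n$. So for fixed $z$ the last event has probability at most $(28\sqrt A\,\delta)^n$. Summing over $z$ gives at most

$$(28e^{16}A^{5/2}\delta^{1-\theta})^n.$$

Since $p\log\Lambda\le1$, we have $1-\theta\ge\frac12p\log\Lambda$, and so $\delta^{1-\theta}\le\Lambda^{-1/4}$. The sum is therefore at most $2^{-n}$.

Combining the shells and undoing the rescaling, $\|G(x-c)\|\ge\delta n$ throughout $X_c$ with probability tending to one, uniformly in $c$. This is AD2, with $\kappa$ depending only on $p$ and $A$. QED

## 4.3 Proof of Theorem 2

Fix $\epsilon\in(0,1)$. Take $X=\mu_pm^{1/p}b_p$ and $r=(1+\epsilon)\sqrt m$. By Lemma 4.1, AD1 holds with $R=C\sqrt m$, for some $C=C(p)\ge2$.

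To check AD2, fix $c$ with $X_c$ nonempty, and let

$$V=\{(x-c)/\|x-c\|:\ x\in X_c\}.$$

We show that a Gaussian vector stays at a definite angle from $V$. Choose $\eta>0$ with

$$((C+1)\eta)^p<\big((1+\epsilon/2)^p-1\big)\mu_p^p,$$

and let $\mathcal T$ be a finite $\eta$-net of $[1+\epsilon,C]$.

Let $g$ be standard Gaussian in $\mathbf R^m$ and let $t\in\mathcal T$. The normal density is symmetric and unimodal, so $\mathbf E|c_i+tg_i|^p\ge t^p\mu_p^p$. Also $\big||c_i+tg_i|^p-|c_i|^p\big|\le|tg_i|^p$, so the variances are bounded uniformly in $c_i$. By Chebyshev's inequality, with probability $1-O(1/m)$,

$$\|c+tg\|_p^p\ge(1+\epsilon/2)^p\mu_p^p\,m\qquad\text{for all }t\in\mathcal T. \tag{4.3}$$

Suppose $\|g-\sqrt m\,v\|\le\eta\sqrt m$ for some $v\in V$, arising from $x=c+t'\sqrt m\,v\in X_c$. Take $t\in\mathcal T$ with $|t-t'|\le\eta$. Then $\|c+tg-x\|\le(C+1)\eta\sqrt m$. By the $p$-triangle and Hölder inequalities,

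$$\|c+tg\|_p^p\le\mu_p^pm+((C+1)\eta)^pm,$$

which is incompatible with (4.3).

So on the event (4.3), every $v\in V$ satisfies $2\sqrt m\,\langle g,v\rangle\le\|g\|^2+(1-\eta^2)m$. Using $\langle g,v\rangle\le\|g\|$ off this event, we obtain

$$\ell(V)\le(1-\eta^2/2)\sqrt m+O(1).$$

Since $n/m\to1$, (3.2) gives $\inf_V\|Gv\|\ge\eta^2\sqrt n/4$ with probability tending to one, uniformly in $c$. Thus AD2 holds, and Theorem 4 yields

$$E_n^{Adapt}\le(1+\epsilon)^2\,m^{1/2-1/p}/\mu_p$$

for large $n$. With (1.1) and Lemma 2.2, this gives the asymptotics of $E_n^{Adapt}$ and $d^n$.

As $d^n\to0$, Lemma 2.1 gives the ratio $2^{1/p-1}$. For $p=1$ we have $E_n^{Adapt}\sim\sqrt{\pi/(2m)}$, and Lemma 2.2 gives the ratio $2/\sqrt3$. QED

# 5 Nearly All Matrices Gain from a Second Look

We now prove Theorem 3. Throughout this section $m/n\to\infty$ and $\log m=o(n)$, so $k\to\infty$ and $k=o(n)$. Put $X=k^{1/p}b_p$, $\|u\|_X=k^{-1/p}\|u\|_p$, and $R_0=B_p\sqrt k$.

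The proof does not compute the width of $G$. Instead it compares an arbitrary fixed center with the center 0.

## 5.1 Correcting an Approximate Null Vector

We use the quotient property of Gaussian matrices [20], [7, Chapter 11]. There are absolute constants $C_0,c_0>0$ such that, if $m\ge2n$, then with probability at least $1-e^{-c_0n}$ every $y\in\mathbf R^n$ equals $Gu$ for some $u$ with

$$\|u\|_1\le C_0\sqrt{k/n}\,\|y\|. \tag{5.1}$$

An $\ell^p$ version is due to Saab and Yılmaz [17]. We include a proof of the form we need.

**Lemma 5.1** *There is $C=C(p)$ such that, except with probability exponentially small in $n$, we have $X\cap\ker G\subset R_0b_2$, and every $y\in\mathbf R^n$ equals $Gu$ for some $u$ with*

$$\|u\|_X\le C\|y\|/\sqrt{nk},\qquad\|u\|\le C\|y\|/\sqrt n.$$

**Proof.** We may assume that (5.1) holds and that all columns have norm at most $2\sqrt n$. By Lemma 4.1 and (3.2), we may also assume

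$$\|Gv\|\ge R_0\sqrt n/4\qquad\text{whenever }v\in X,\ \|v\|=R_0. \tag{5.2}$$

This gives the first assertion.

Take $u$ from (5.1) and apply Maurey's sampling argument. That is, average $s=\lceil16C_0^2k\rceil$ independent vectors, each equal to $\|u\|_1\mathrm{sgn}(u_i)e_i$ with probability $|u_i|/\|u\|_1$. Some outcome $u^{(1)}$ satisfies

$$\|y-Gu^{(1)}\|\le2\sqrt{n/s}\,\|u\|_1\le\|y\|/2,\qquad\|u^{(1)}\|_p\le s^{1/p-1}\|u\|_1.$$

Repeat with the residual, and sum the resulting vectors. By the $p$-triangle inequality the sum, which we again call $u$, obeys the first bound and solves $Gu=y$.

Finally, (5.2) and homogeneity give $\|u\|\le\max\{R_0\|u\|_X,\ 4\|Gu\|/\sqrt n\}$. QED

Let $W=k^{1/p}w(G)$. Let $\bar w$ be a $1/n$ quantile of $W$, so that

$$P(W\le\bar w)\ge1/n,\qquad P(W<\bar w)\le1/n.$$

By (1.2) and Lemma 5.1, $c_p\sqrt k\le\bar w\le R_0$ for large $n$. Fix $\epsilon\in(0,1)$, put $R=4R_0$, and define

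$$H(G)=\inf\{\|Gz\|:\ z\in(1+\epsilon)X,\ (1+2\epsilon)\bar w\le\|z\|\le2R\}.$$

**Lemma 5.2** *There are $\eta,c_1>0$, depending only on $p$ and $\epsilon$, such that $P\{H(G)<\eta\sqrt{nk}\}\le e^{-c_1n}$ for large $n$.*

**Proof.** With probability at least $1/(2n)$, both $W\le\bar w$ and the conclusion of Lemma 5.1 hold. On this event, take an admissible $z$ and write $\|Gz\|=t\sqrt{nk}$. Lemma 5.1 gives $u$ with $G(z-u)=0$, $\|u\|_X\le Ct$ and $\|u\|\le Ct\sqrt k$. Hence

$$(1+2\epsilon)\bar w\le\|z\|\le\bar w\big((1+\epsilon)^p+(Ct)^p\big)^{1/p}+Ct\sqrt k.$$

Since $\bar w\ge c_p\sqrt k$, this forces $t\ge3\eta$ for some $\eta=\eta(p,\epsilon)>0$.

Thus $P\{H\ge3\eta\sqrt{nk}\}\ge1/(2n)$. The function $H$ is $2R$-Lipschitz and $R=O(\sqrt k)$. By concentration its median is at least $3\eta\sqrt{nk}-O(\sqrt{k\log n})$, which eventually exceeds $2\eta\sqrt{nk}$. A second application of concentration finishes the proof. QED

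## 5.2 Moving the Center

A fixed center has only $o(n)$ large coordinates. We merge these, together with the rest of the center, into a single coordinate, whose contribution to $\|\cdot\|_p^p$ is negligible.

**Lemma 5.3** *For large $n$, AD2 holds with $r=(1+3\epsilon)\bar w$ and $R=4R_0$, and with $\kappa$ depending only on $p$ and $\epsilon$.*

**Proof.** Fix $c$ with $X_c$ nonempty. All estimates below are uniform in $c$.

*Large coordinates.* Put $h=(k/n)^{1/4}$, which tends to zero, and $S=\{1\}\cup\{i:|c_i|>h\}$. If $x\in X_c$ and $|c_i|>h$, then $|x_i|>h/2$ or $|x_i-c_i|>h/2$. Hence

$$|S|\le1+k(2/h)^p+4R^2/h^2=o(n).$$

*Small coordinates.* Let $c'=c-c_S$ and $x\in X_c$. For $i\notin S$ we have $|x_i|\le|x_i|^p$ if $|x_i|\le1$, and $|x_i|\le4(x_i-c_i)^2$ otherwise. Therefore

$$|\langle x,c'\rangle|\le h(k+4R^2)=:\beta^2,\qquad\beta=o(\sqrt k). \tag{5.3}$$

Regard $\mathbf R^m$ as a subspace of $\mathbf R^{m+1}$, and put

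$$\tilde v=x-c_S-\|c'\|e_{m+1}.$$

Then $\|\tilde v\|^2=\|x-c\|^2+2\langle x,c'\rangle$. So for large $n$,

$$(1+2\epsilon)\bar w\le\|\tilde v\|\le2R. \tag{5.4}$$

Write $c'=\|c'\|e$, with $e\in\mathbf R^m$ a unit vector supported off $S$, and let $f=e_{m+1}-e$. If $O$ is the reflection exchanging $e$ and $e_{m+1}$, then

$$x-c=\tilde v+\|c'\|f,\qquad O(x-c)=\tilde v+\langle x,e\rangle f.$$

Use the first identity if $\|c'\|\le\beta$, and the second otherwise. By (5.3), in either case there is a linear isometry $U:\mathbf R^m\to\mathbf R^{m+1}$, independent of $x$, with

$$U(x-c)=\tilde v+t(x)f,\qquad|t(x)|\le\beta.$$

Let $\tilde G$ be an $n\times(m+1)$ Gaussian matrix. Then $\tilde GU$ has the law of $G$, and $\|\tilde Gf\|\le2\sqrt n$ with probability tending to one. Since $\beta=o(\sqrt k)$, it suffices to show that

$$P\{\|\tilde G\tilde v\|\ge\tfrac12\eta\sqrt{nk}\ \text{ for all }x\in X_c\}\to1. \tag{5.5}$$

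*Merging.* Put $S'=S\cup\{m+1\}$, and let $S^c=\{1,\dots,m\}\setminus S$. For a fixed unit vector $a\in\mathbf R^{S'}$, the matrix $G^a=[\tilde G_{S'}a,\ \tilde G_{S^c}]$ is standard Gaussian and has at most $m$ columns.

The vector $z=(\|\tilde v_{S'}\|,\ x_{S^c})$ has the same Euclidean norm as $\tilde v$, so it obeys (5.4). For large $n$ it also obeys

$$\|z\|_p^p\le(2R)^p+k\le(1+\epsilon)^pk.$$

Pad $G^a$ with independent columns and apply Lemma 5.2. Except with probability $e^{-c_1n}$, we get $\|G^az\|\ge\eta\sqrt{nk}$ for all $x\in X_c$.

Let $a$ range over a $\delta$-net of the unit sphere of $\mathbf R^{S'}$, with $\delta=\eta\sqrt k/(8R)$. This $\delta$ is a constant, so the net has $e^{o(n)}$ points and the union bound applies. Also $\|\tilde G_{S'}\|\le2\sqrt n$ with probability tending to one. Given $x$, take the net point $a$ nearest to the direction of $\tilde v_{S'}$. Then

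$$\|\tilde G\tilde v-G^az\|\le2\sqrt n\cdot2R\delta=\tfrac12\eta\sqrt{nk}.$$

This proves (5.5). QED

## 5.3 Proof of Theorem 3

Lemmas 4.1 and 5.3 verify AD1 and AD2, with $R/r$ bounded in terms of $p$. Theorem 4 supplies $K=K(p,\epsilon)$ and, with probability tending to one, a two-round scheme on $X$ with error at most $(1+\epsilon)(1+3\epsilon)\bar w$. Also $\bar w\le W$ with probability at least $1-1/n$. After rescaling and renaming $\epsilon$, this is (b) for $G$.

Normalizing the columns of $G$ gives $\Phi=n^{-1/2}GD$ with $D$ diagonal. Since $\log m=o(n)$, there is a sequence $\lambda\to1$ such that, with probability tending to one, the diagonal entries of $D$ lie in $[1/\lambda,\lambda]$.

For $x\in b_p$ we have $Dx\in\lambda b_p$. Apply the scheme for $G$ to $Dx$, and multiply its output by $D^{-1}$. The error grows by a factor of at most $\lambda^2$. The widths $w(G)$ and $w(\Phi)$ also agree to within a factor $\lambda^2$. This proves (b).

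Finally, $w(\Phi)\to0$ in probability by Lemma 5.1, so Lemma 2.1 gives (a). QED

# 6 Conclusion

## 6.1 Summary

The two ends of (1.1) describe different kinds of information. Whenever the width is small, the nonadaptive error is within a factor $2+o(1)$ of the upper end. The adaptive error is asymptotic to the lower end when $n/m\to1$ and $m-n\to\infty$. It stays within a factor independent of $p$ of the lower end whenever $m/n$ is bounded and $n$ is large. In these cases, and for random matrices under severe undersampling, a bounded number of adaptive measurements produces the gain.

## 6.2 What Remains Open

For fixed $p<1$ and $m/n\to\infty$, we have not shown that adaptation beats the *best* nonadaptive matrix. Theorem 3 and Lemma 2.1 give, for typical $\Phi$,

$$\frac{E_n}{E_n^{Adapt}}\ge(1-o(1))\,2^{1/p-1}\,\frac{d^n}{w(\Phi)}.$$

The full gain would follow if random subspaces attained $d^n$ with the sharp constant. That question resembles the tightness of the Gilbert–Varshamov bound for codes.

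Our results concern information only. The value of $K$ obtained from Ramsey's theorem is very large, and we have no efficient algorithm for choosing the second round.

# References

[1] E. Arias-Castro, E.J. Candès and M.A. Davenport (2013) On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* **59**, 472–481.

[2] D. Baron, M.F. Duarte, M.B. Wakin, S. Sarvotham and R.G. Baraniuk (2009) Distributed compressive sensing. arXiv:0901.3403.

[3] D.L. Donoho (2006) Compressed sensing. *IEEE Trans. Inform. Theory* **52**, 1289–1306. Theorem numbers refer to the manuscript of September 14, 2004.

[4] D.E. Edmunds and H. Triebel (1996) *Function Spaces, Entropy Numbers, Differential Operators.* Cambridge University Press.

[5] P. Elias (1957) List decoding for noisy channels. Technical Report 335, Research Laboratory of Electronics, MIT.

[6] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich (2010) The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity* **26**, 629–640.

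[7] S. Foucart and H. Rauhut (2013) *A Mathematical Introduction to Compressive Sensing.* Birkhäuser.

[8] S. Gal and C.A. Micchelli (1980) Optimal sequential and non-sequential procedures for evaluating a functional. *Appl. Anal.* **10**, 105–120.

[9] Y. Gordon (1988) On Milman's inequality and random subspaces which escape through a mesh in $\mathbf R^n$. *Lect. Notes Math.* **1317**, 84–106.

[10] R. Gribonval and M. Nielsen (2003) Sparse representations in unions of bases. *IEEE Trans. Inform. Theory* **49**, 3320–3325.

[11] V. Guruswami (2003) List decoding with side information. *Proc. 18th IEEE Conference on Computational Complexity.*

[12] P. Indyk, E. Price and D.P. Woodruff (2011) On the power of adaptivity in sparse recovery. *Proc. 52nd FOCS.* arXiv:1110.3850.

[13] M.A. Kon and E. Novak (1990) The adaption problem for approximating linear operators. *Bull. Amer. Math. Soc.* **23**, 159–165.

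[14] D. Krieg, E. Novak and M. Ullrich (2024) On the power of adaption and randomization. arXiv:2406.07108.

[15] R.J. Kunsch and M. Wnuk (2024) Adaptive and non-adaptive randomized approximation of high-dimensional vectors. arXiv:2410.23067.

[16] M. Ledoux (2001) *The Concentration of Measure Phenomenon.* American Mathematical Society.

[17] R. Saab and Ö. Yılmaz (2010) Sparse recovery by non-convex optimization – instance optimality. *Appl. Comput. Harmon. Anal.* **29**, 30–48.

[18] C. Schütt (1984) Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory* **40**, 121–128.

[19] M. Talagrand (2014) *Upper and Lower Bounds for Stochastic Processes.* Springer.

[20] P. Wojtaszczyk (2010) Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* **10**, 1–13.
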